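# Sharp Dependence on Prompt Length in Discrete-Continuous Black-Box Prompt Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A black-box language model can be adapted by learning a distribution over $n$ prompt tokens together with a $d$-dimensional continuous offset. Zhang et al. (2025) analyzed an alternating gradient method for this problem. Their parameters call for order $dn^{3/2}\epsilon^{-5}$ single-example forward passes to reach an $\epsilon$-stationary point. We introduce ZO-PoS, which replaces the policy gradient by posterior sampling from accepted prompts. For a fixed vocabulary and exploration floor, it meets a stronger stationarity criterion with
$$\mathcal O\left(\frac{\min\{\sqrt n,\ \epsilon^{-1}\log (2n)\}}{\epsilon^{3}}+\frac d{\epsilon^{4}}\right)$$
forward passes. We prove that the first term is optimal up to logarithms for every prompt length $n\ge\operatorname{polylog}(1/\epsilon)$. The same arguments show that the optimal cost of reaching Frank–Wolfe gap $\gamma$ in the token distribution is $\widetilde\Theta(n^2/\gamma^3)$.

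## 1 INTRODUCTION

Pre-trained models are often available only through an interface that returns predictions. Prompt learning adapts such a model by changing its input, and its cost is the number of forward passes it uses. One line of work searches over discrete tokens (Diao et al., 2022). Another searches a low-dimensional subspace of the embedding space (Sun et al., 2022).

The ZO-PoG method of Zhang et al. (2025) combines the two. Its convergence theorem uses order $d/\epsilon^2$ iterations, $\sqrt n/\epsilon$ sampled prompts per iteration, and $n/\epsilon^2$ examples per prompt, up to a condition number. This amounts to $d\sqrt n/\epsilon^3$ mini-batch calls, or $dn^{3/2}/\epsilon^5$ single-example passes. One variance bound in that analysis is too small, and correcting it raises the latter count to $dn^2/\epsilon^6$ (Remark 3).

Gradient estimation is a bottleneck here: one $\epsilon$-accurate estimate of the token gradient takes order $n/\epsilon^2$ samples. We therefore ask: how must the cost of stationarity grow with prompt length, if the gradient need not be estimated?

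Our contributions are the following.

- We give an algorithm whose discrete and continuous costs add. The discrete cost is $\mathcal O(\sqrt n/\epsilon^3)$ single-example passes, and it never exceeds $\mathcal O(\epsilon^{-4}\log(2n))$ (Theorem 1). No smoothness or variance assumption is made on the token parameters, and no condition number appears.
- We prove a lower bound against all adaptive randomized algorithms (Theorem 2). It matches both regimes of the discrete cost up to logarithms and locates the transition at $n\approx\epsilon^{-2}$. It also determines the complexity of the Frank–Wolfe gap (Corollary 1).
- We develop a comparison principle: posterior sampling does as well as an update that knows the objective exactly, up to a quadratic term and an entropy charge (Proposition 2).

Table 1: Single-example passes for Euclidean stationarity, showing only $n,d,\epsilon$ and omitting logarithms.

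| Method | Variables | Passes |
|---|---|---|
| ZO-PoG, as stated | both | $dn^{3/2}/\epsilon^5$ |
| ZO-PoG, corrected variance | both | $dn^{2}/\epsilon^6$ |
| Coordinate ascent | tokens | $n^{5/2}/\epsilon^3$ |
| Variance-reduced policy gradient | tokens | $n/\epsilon^3$ |
| **Theorem 1** | both | $\min\{\sqrt n,1/\epsilon\}/\epsilon^3+d/\epsilon^4$ |
| **Lower bound** | tokens | $\min\{\sqrt n,1/\epsilon\}/\epsilon^3$ |

## 2 RELATED WORK

**Complexity of Black-Box Stationarity.** Variance-reduced policy gradients attain the rate $\epsilon^{-3}$. Paczolay et al. (2026) prove it without assumptions on importance weights, and give lower bounds in a model where rewards may depend on the policy parameters. For a prompt, the estimator's standard deviation and its mean-square smoothness constant are both of order $\sqrt n$, so the usual bound of this type gives $n/\epsilon^3$. Viewing positions as players, the method of Song et al. (2022) makes every single-position improvement at most $\gamma$ with $\widetilde{\mathcal O}(n/\gamma^3)$ samples. A Euclidean guarantee follows by taking $\gamma=\epsilon/\sqrt n$. For continuous variables, the rate $d/\epsilon^4$ is due to Ghadimi & Lan (2013). Xia & Yuan (2026) show that it is optimal in high dimension, for a class that does not impose bounded sample losses.

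**Optimization by Posterior Sampling.** Our selection step is data augmentation (Tanner & Wong, 1987) on a replicated target, as in Doucet et al. (2002). Watkins & Buttkewitz (2014) and Lember & Watkins (2019) study closely related genetic algorithms with Dirichlet breeding. Reward-weighted EM and its free energy appear in Dayan & Hinton (1997) and Brookes et al. (2019). Deriving stationarity from entropy dissipation, without mixing, is the approach of Balasubramanian et al. (2022) and Chewi & Wibisono (2026). We add query bounds for arbitrary losses on a product of simplices, a refresh step that removes the polynomial dependence on $n$, and the coupling to a continuous block.

**Lower Bound Constructions.** Our hard instance reveals hidden keys one at a time, like the chains of Carmon et al. (2020). It reuses positions through a recursive counter, in the spirit of hypercube constructions such as that of Matoušek & Szabó (2006). The information bound for one key uses the mixture argument of Kakade & Ng (2004).

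## 3 METHODOLOGY

Section 3.1 defines the problem and the stationarity measure. Sections 3.2 and 3.3 give the two kinds of update, and Section 3.4 combines them.

**Notations.** The vocabulary is $\mathcal V=\{1,\dots,K\}$ with $K\ge2$, and $u$ is the uniform distribution on it. We identify $p=(p_1,\dots,p_n)$ with the product distribution on $\mathcal V^n$. We write $x^+=\max\{x,0\}$, and $\|x\|_p^2=\sum_{i,v}p_{iv}x_{iv}^2$ for an array $x$. Scalar functions act entrywise. The letters $c,C$ denote positive absolute constants.

### 3.1 PROBLEM FORMULATION

Let $\ell(T,z;\xi)$ be the loss on example $\xi$ with tokens $T\in\mathcal V^n$ and continuous prompt $z\in\mathbb R^d$. A **query** returns one value of $\ell$. Examples are drawn independently and may be reused. Put
$$f(T,z)=\mathbb E_\xi\,\ell(T,z;\xi),\qquad F(p,z)=\mathbb E_{T\sim p}f(T,z).$$

Zhang et al. bound their token weights from below (their Assumption 4). We build a floor $\delta\le1/10$ into the policy:
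$$p_i=(1-\delta)q_i+\delta u,\qquad q_i=\alpha_i/\|\alpha_i\|_1 .\tag{1}$$

In both parametrizations, multiplying $\alpha$ by a large constant leaves the policy unchanged and makes $\|\nabla_\alpha F\|$ as small as desired. We therefore use measures that are invariant under this rescaling. Let $F_{iv}=\mathbb E_p[f\mid T_i=v]$, and let $a_{iv}=\langle q_i,F_i\rangle-F_{iv}$ be the advantage of token $v$ at position $i$. Define
$$G^2=\sum_{i,v}p_{iv}(a_{iv}^+)^2,\qquad \mathrm{Gap}=\sum_i\max_va_{iv}.\tag{2}$$
For $\delta>0$, each vanishes exactly at the KKT points of $F(\cdot,z)$ on $\{p:p_{iv}\ge\delta/K\}$. The Frank–Wolfe gap on this set is $(1-\delta)\mathrm{Gap}$.

### 3.2 DISCRETE PROMPT LEARNING WITH POSTERIOR SAMPLING

Fix positive integers $M$ and $\beta$. Let $\rho$ be the law under which the $q_i$ are independent $\mathrm{Dirichlet}(\beta,\dots,\beta)$ vectors.

**Select.** Draw $T\sim p$ and a fresh $\xi$, and accept $T$ with probability $1-\ell(T,z;\xi)/2$. Repeat until $M$ prompts are accepted. Let $N_{iv}$ count the accepted prompts with $T_i=v$. Draw the new $q_i$ independently from the densities proportional to
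$$\prod_vq_{iv}^{\beta-1}\big((1-\delta)q_{iv}+\delta/K\big)^{N_{iv}}.$$
This step uses at most $2M$ queries in expectation. The densities are explicit and log-concave, and sampling them needs no queries.

**Refresh.** Independently for each $i$, draw $N_i\sim\mathrm{Multinomial}(M,q_i)$ and then $q_i^\circ\sim\mathrm{Dirichlet}(\beta+N_i)$. Replace $(q,\delta)$ by $(q^\circ,\delta^\circ)$, where
$$1-\delta^\circ=(1-\delta)(1+\beta K/M).$$
This step uses no queries. Lowering the floor cancels the prior's pull toward $u$, so that $\mathbb E[p^\circ\mid q]=p$.

### 3.3 CONTINUOUS PROMPT LEARNING WITH PERTURBED ZEROTH-ORDER GRADIENTS

Let $L$ and $\sigma$ be the constants of Section 4. Rescale $z$ so that $L=1$, which replaces $\sigma^2$ by $\sigma^2/L$. For $T\sim p$, a fresh $\xi$, and $e$ uniform on the unit sphere, set
$$g=\frac d{2\epsilon}\big(\ell(T,z+\epsilon e;\xi)-\ell(T,z-\epsilon e;\xi)\big)e .$$
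Let $\bar g$ be the average of $B=\lceil4d(\sigma^2+2)/\epsilon^2\rceil$ independent copies, and update
$$z\leftarrow z-\tfrac1{48}(\bar g+\zeta),\qquad \zeta\sim\mathcal N(0,\epsilon^2I_d/d).\tag{3}$$
The perturbation limits how much information the new $z$ carries about $q$. The analysis of the discrete block needs this.

### 3.4 ALTERNATING BETWEEN THE TWO PROMPTS

---

**Algorithm 1** Zeroth-Order and Posterior Sampling Method (ZO-PoS)

**Input:** accuracy $\epsilon\in(0,1]$, minimum floor $\delta_*\in(0,1/20]$, initial $z$, and a mode.

1. Set $J=\lceil\epsilon^{-2}\rceil$ and the parameters of the chosen mode.
   - *Short mode:* $\beta=1$, $\ M=\lceil K\sqrt n/\epsilon+768d/\epsilon^2\rceil$, $\ \delta=\delta_*$.
   - *Long mode:* $\beta=4\lceil6\log(nK)\rceil$, $\ M=\lceil J\beta K/\delta_*+768d/\epsilon^2\rceil$, $\ \delta=2\delta_*$.
2. Draw $q\sim\rho$.
3. For $t=0,\dots,J-1$, record $(q^t,\delta^t,z^t)=(q,\delta,z)$ and make one of three moves, chosen uniformly at random:
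   - (a) Select.
   - (b) Refresh and then Select. In short mode, only Select.
   - (c) Update $z$ by (3).

**Return** a uniformly random recorded iterate.

---

Each refresh lowers the floor by at most $\beta K/M$, so $\delta\in[\delta_*,2\delta_*]$ throughout.

## 4 CONVERGENCE ANALYSIS

We first state the assumptions and relate $G$ to the gradient norm. We then give the comparison principle, the upper bound and the lower bound. All proofs are in the appendices.

**Assumption 1** (Smoothness). *For every $T$, the gradient $\nabla_zf(T,\cdot)$ is $L$-Lipschitz.*

**Assumption 2** (Bounded Variance). *Each $\ell(T,\cdot;\xi)$ is continuously differentiable, and $\mathbb E_\xi\|\nabla_z\ell-\nabla_zf\|^2\le\sigma^2$ for all $T,z$.*

**Assumption 3** (Bounded Loss). *$0\le\ell\le1$.*

**Remark 1.** These are the conditions of Zhang et al. on $z$ and on the loss, stated for each prompt and with the loss normalized. Their smoothness and variance conditions on $\alpha$ are not used.

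**Proposition 1.** *For the policy (1) with $\delta>0$:*

1. *$\|\nabla_{\log\alpha}F\|^2\le2G^2$. Hence $\|\nabla_\alpha F\|^2\le2G^2$ when $\alpha$ is scaled to have all entries at least $1$.*
2. *$\sum_{i,v}(a_{iv}^+)^2\le KG^2/\delta$ and $\mathrm{Gap}\le\sqrt{nK/\delta}\,G$.*
3. *The improvements available without any floor satisfy $\sum_i(F-\min_vF_{iv})^2\le2KG^2/\delta+2\delta$.*

For fixed $z$ and $\delta$, define the reward $r(T)=1-f(T,z)/2\in[1/2,1]$. Put $R(p)=\mathbb E_p\,r$ and $Q_{iv}=\mathbb E_p[r\mid T_i=v]$. For a random $q$, let $\mathcal D(q)=\mathrm{KL}(\mathrm{law}(q)\,\|\,\rho)$. Our potential is
$$\Phi(q)=\mathbb E\log R(p)-\mathcal D(q)/M\le0 .$$

**Proposition 2** (Comparison). *Let $q'$ be obtained from a random $q$ by Select. Let $\tilde q$ be any random parameter that is conditionally independent of the accepted prompts given $q$. Suppose its policy satisfies $\tilde p_{iv}\ge p_{iv}/2$ for all $i,v$, and put $\chi^2=\sum_{i,v}(\tilde p_{iv}-p_{iv})^2/p_{iv}$. Then*
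$$\Phi(q')\ge\mathbb E\Big[\log R(p)+\frac1{R(p)}\sum_i\langle\tilde p_i-p_i,Q_i\rangle-2\chi^2\Big]-\frac{\mathcal D(\tilde q)}M .$$

**Remark 2.** The comparator $\tilde q$ may use the exact objective, because the algorithm never computes it. The bound contains no sampling-error term of order $n/M$. This is what allows $M$ to be much smaller than $n$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 in either mode satisfies*
$$\frac1J\sum_{t=0}^{J-1}\mathbb E\Big[G_t^2+\frac1L\|\nabla_zF(p^t,z^t)\|^2\Big]\le C\epsilon^2,$$
*where $G_t$ is (2) at iterate $t$. In the cheaper mode, the expected number of queries is at most*
$$C\left[\frac K{\epsilon^3}\min\Big\{\sqrt n,\ \frac{\log(nK)}{\delta_*\epsilon}\Big\}+\frac{d\,(1+\sigma^2/L)}{\epsilon^4}\right].$$
*If $z$ is frozen, omit move (c) and all terms containing $d$ or $\nabla_zF$. Only Assumption 3 is then needed.*

**Remark 3** (Comparison with ZO-PoG). By Proposition 1, Theorem 1 bounds the average of $\|\nabla_\alpha F\|^2+\|\nabla_zF\|^2$ for the policy (1). This is the criterion in Theorem 1 of Zhang et al. The queries within an iteration can also be batched. If a call may hold $\epsilon^{-2}$ examples with different prompts, the number of calls scales as $\epsilon^{-2}$, against their $\epsilon^{-3}$.

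Their Proposition 1 asserts variance $\mathcal O(1/I^2)$ for an estimator built from $I$ prompts. Take one position and two tokens, with token 1 having probability $1/4$ and the loss being its indicator. Their estimator is then a fixed multiple of the sample variance of $I$ Bernoulli$(1/4)$ variables. That sample variance has variance at least $3/(64I)$. With $1/I$ in place of $1/I^2$, their argument needs $I$ of order $n/\epsilon^2$. We use none of their estimates.

**Theorem 2.** *Let $K\ge2$, $\gamma\in(0,1)$ and $\Lambda=\lceil\log_2(n/\gamma)\rceil$. Suppose $n\ge C\Lambda^6$ and $\gamma\le c/\Lambda$. Consider any randomized algorithm that makes at most*
$$\frac{c\,n^2}{\Lambda^5\gamma^3}$$
*queries and outputs $q$ and a floor in $[0,1/10]$. There is a loss with values in $\{0,1\}$, independent of $z$, on which the output has $\mathrm{Gap}\le\gamma$ with probability at most $1/10$.*

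**Corollary 1.** *Fix $K$ and $\delta_*$, freeze $z$, and require an output floor in $[\delta_*,2\delta_*]$. For small $\epsilon$ and $n\ge C\log^6(1/\epsilon)$, the minimax expected number of queries for $\mathbb EG^2\le\epsilon^2$ is*
$$\widetilde\Theta\big(\min\{\sqrt n,1/\epsilon\}/\epsilon^3\big).$$
*In the range of Theorem 2, with adjusted constants, the minimax number for $\mathbb E\,\mathrm{Gap}\le\gamma$ is $\widetilde\Theta(n^2/\gamma^3)$. Here $\widetilde\Theta$ hides logarithms of $n$ and of the inverse accuracy.*

## 5 CONCLUSION

Posterior sampling makes the discrete and continuous costs of prompt learning additive, and its discrete cost is optimal in prompt length and accuracy up to logarithms. We have not shown optimality in $K$ or $\delta_*$, nor optimality of the $d/\epsilon^4$ term under bounded losses. The results are theoretical, and the method has not been tested on language models.

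# APPENDIX

## A CONVERGENCE RATE ANALYSIS

**Notation.** Put $A_{iv}=Q_{iv}-\langle q_i,Q_i\rangle=a_{iv}/2$, so that $|A_{iv}|\le1/2$. Let
$$s=10^{-3},\qquad\theta=\frac{\beta K}{sM},\qquad\psi(x)=(x-\theta)^+,$$
$$H=\|A^+\|_p=G/2,\qquad H_\theta=\|\psi(A)\|_p,\qquad H_q=\|A^+\|_q.$$

We use the chain rule, convexity and data processing for KL divergence. We also use the orthogonal Hoeffding decomposition $r=\sum_{S\subseteq[n]}r_S$ under a product measure, in which $r_S$ depends only on $(T_i)_{i\in S}$ and is centered in each of these variables. It gives
$$\sum_i\operatorname{Var}_{p_i}(Q_i)\le\operatorname{Var}_p(r)\le1/16.\tag{4}$$
Since $q_i\le2p_i$, Jensen's inequality gives, for any $h\in\mathbb R^K$,
$$\sum_vp_{iv}(h_v-\langle q_i,h\rangle)^2=\operatorname{Var}_{p_i}(h)+\langle q_i-p_i,h\rangle^2\le3\operatorname{Var}_{p_i}(h).\tag{5}$$

### A.1 PROOF OF PROPOSITION 1

We have $\partial F/\partial\log\alpha_{iv}=-(1-\delta)q_{iv}a_{iv}$ and $\langle q_i,a_i\rangle=0$. The positive and negative parts of $(q_{iv}a_{iv})_v$ therefore have equal sums, and
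$$\sum_v(q_{iv}a_{iv})^2\le2\langle q_i,a_i^+\rangle^2\le2\sum_vq_{iv}(a_{iv}^+)^2.$$
Part 1 follows from $(1-\delta)q_i\le p_i$. Part 2 follows from $p_{iv}\ge\delta/K$ and Cauchy–Schwarz.

For part 3, write
$$F-\min_vF_{iv}=\max_va_{iv}+\tfrac{\delta}{1-\delta}\langle u-p_i,F_i\rangle.$$
Now use part 2, the bound $\langle u-p_i,F_i\rangle^2\le\operatorname{Var}_{p_i}(F_i)/\delta$, and $\sum_i\operatorname{Var}_{p_i}(F_i)\le1/4$. ∎

### A.2 PROOF OF PROPOSITION 2

Given $q$, the accepted prompts $X=(T^1,\dots,T^M)$ are independent with law $p^r(T)=p(T)r(T)/R(p)$. Define the finite measure
$$\Pi(dq,X)=\rho(dq)\prod_{j=1}^Mp(T^j)r(T^j).$$
Its $q$-marginal is $R(p)^M\rho(dq)$. Its conditional law of $q$ given $X$ is the law from which Select draws $q'$. Write $\mathrm{KL}(Y\|\Pi)$ for the divergence of the law of $Y$ from $\Pi$. The chain rule gives
$$-M\Phi(q')=\mathrm{KL}(q'\|\Pi_q)\le\mathrm{KL}((q',X)\|\Pi)=\mathrm{KL}(X\|\Pi_X)\le\mathrm{KL}((\tilde q,X)\|\Pi).$$

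By conditional independence and convexity, the last quantity is at most $\mathcal D(\tilde q)+M\,\mathbb E\,\mathrm{KL}(p^r\|\tilde pr)$. Moreover,
$$-\mathrm{KL}(p^r\|\tilde pr)=\log R(p)+\sum_{i,v}\frac{p_{iv}Q_{iv}}{R(p)}\log\frac{\tilde p_{iv}}{p_{iv}} .$$
Conclude with $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ and $Q_{iv}/R(p)\le2$. ∎

### A.3 AUXILIARY LEMMAS

In Lemmas 1–3, $z$ and $\delta$ are fixed before the move, and $q$ is random with $\mathcal D(q)<\infty$. The quantities on the right-hand sides are evaluated before the move.

**Lemma 1** (Selection). *Select never decreases $\Phi$. It increases $\Phi$ by at least $\mathbb E[\frac s6H_\theta^2-30s^2H^2]$.*

*Proof.* The first claim is Proposition 2 with $\tilde q=q$.

For the second, we apply a thresholded form of the map of Nash (1951), one position at a time. For $i=1,\dots,n$, let $\hat Q_i$ be the vector $Q_i$ evaluated at $(\tilde q_1,\dots,\tilde q_{i-1},q_i,\dots,q_n)$. With $\circ$ denoting the entrywise product, set
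$$\hat A_i=\hat Q_i-\langle q_i,\hat Q_i\rangle,\qquad b_i=\langle p_i,\psi(\hat A_i)\rangle,\qquad\tilde q_i=\frac{q_i+s\,p_i\circ\psi(\hat A_i)}{1+sb_i}.$$
Put $y=\|\psi(\hat A)\|_p$ and $b=\sum_ib_i$. Then $\tilde p_i\ge p_i/2$ and
$$\tilde p_i-p_i=sw_i\big(p_i\circ\psi(\hat A_i)-b_iq_i\big),\qquad w_i=\frac{1-\delta}{1+sb_i}\in[1/3,1].$$
Using $w_iq_i\le p_i$, and dropping the nonpositive cross term, position $i$ contributes
$$\chi_i^2\le s^2\big(\langle p_i,\psi(\hat A_i)^2\rangle+b_i^2\big)\le2s^2\langle p_i,\psi(\hat A_i)^2\rangle\tag{6}$$
to $\chi^2$.

*Step 1: the advantages change little.* Let $h_i$ be $\hat Q_i-Q_i$ centered under $p_i$, and let $Z_i=\prod_{j\le i}\tilde p_j(T_j)/p_j(T_j)$. Under $T\sim p$, the sum $Y=\sum_i(Z_{i-1}-1)h_i(T_i)$ has martingale increments. Since $\mathbb E(Z_i-1)^2=\prod_{j\le i}(1+\chi_j^2)-1$, we get
$$\|h\|_p^2=\mathbb E_p[(r-\tfrac34)Y]\le\tfrac14(\mathbb E_pY^2)^{1/2}\le\tfrac14(e^{\chi^2}-1)^{1/2}\|h\|_p .$$
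Apply the same argument to the first $j$ positions only, and use (5). If $\sum_{i<j}\chi_i^2\le1$, the result is
$$\|(\hat A-A)_{\le j}\|_p^2\le\tfrac38\sum_{i<j}\chi_i^2 .$$
By (4) and (5), $\|A\|_p\le1$. Hence $\|\hat A_{\le j}\|_p\le2$, and (6) gives $\sum_{i\le j}\chi_i^2\le8s^2\le1$. By induction the hypothesis holds for every $j$, so $\|\hat A-A\|_p\le sy$.

It follows that $y\le H+sy$. Therefore
$$y\le2H,\qquad\|\hat A^+\|_p\le2H,\qquad y^2\ge H_\theta^2/2-4s^2H^2.\tag{7}$$
We also have $\sum_{i,v}p_{iv}\psi(\hat A_{iv})\hat A_{iv}=y^2+\theta b$ and $1\le1/R\le2$. Cauchy–Schwarz and (6) then give
$$\frac1R\sum_i\langle\tilde p_i-p_i,Q_i\rangle-2\chi^2=\frac sR\sum_{i,v}w_ip_{iv}\psi(\hat A_{iv})A_{iv}-2\chi^2\ge\frac s3(y^2+\theta b)-6s^2y^2.\tag{8}$$

*Step 2: the entropy charge.* Put $\alpha_i=\varrho_iq_i$, where the $\varrho_i\sim\mathrm{Gamma}(\beta K)$ are independent of each other and of $q$. Let $\Gamma$ be the product of $nK$ copies of $\mathrm{Gamma}(\beta)$. Under $\Gamma$, the directions have law $\rho$ and are independent of the radii. Hence $\mathrm{KL}(\alpha\|\Gamma)=\mathcal D(q)$.

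The update at position $i$ is the normalization of the map
$$S(x)=x+s\big((1-\delta)x+\delta\|x\|_1u\big)\circ\psi\big(\hat Q_i-\langle x,\hat Q_i\rangle/\|x\|_1\big)$$
on the positive orthant. Here $\hat Q_i$ depends only on the other blocks. Almost everywhere, the Jacobian at $x=\alpha_i$ is $D+g_1\mathbf 1^\top-g_2\hat A_i^\top$, where
$$D=\operatorname{diag}\big(1+s(1-\delta)\psi(\hat A_i)\big),\qquad g_1=\tfrac{s\delta}K\psi(\hat A_i),\qquad g_2=s\,p_i\circ\mathbf 1\{\hat A_i>\theta\}.$$
Each column of the Jacobian minus the identity has $\ell_1$ norm at most $s$. So $S$ is injective and bi-Lipschitz.

The vectors $g_1,g_2$ are nonnegative and supported where $\hat A_i>0$. By the matrix determinant lemma, the determinant is
$$\det D\,\big[(1+\mathbf 1^\top D^{-1}g_1)(1-\hat A_i^\top D^{-1}g_2)+(\mathbf 1^\top D^{-1}g_2)(\hat A_i^\top D^{-1}g_1)\big]\ge1-\langle\hat A_i,g_2\rangle\ge e^{-2\langle\hat A_i,g_2\rangle}.$$

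Since $\beta\ge1$ and $S$ does not decrease any coordinate, the log-density of $\Gamma$ falls by at most $\|S(\alpha_i)\|_1-\|\alpha_i\|_1=s\varrho_ib_i$. Change variables in one block at a time, and then normalize. Since $b_i$ is a function of $q$ and $\mathbb E\varrho_i=\beta K$,
$$\mathcal D(\tilde q)-\mathcal D(q)\le\mathbb E\Big[s\beta Kb+2s\sum_{i,v}p_{iv}\hat A_{iv}\mathbf 1\{\hat A_{iv}>\theta\}\Big]\le\mathbb E\Big[s\beta Kb+\frac{8sH^2}\theta\Big].$$
After division by $M$, this is at most $\mathbb E[s^2\theta b+4s^2H^2]$. Subtract it from (8) and use (7) and Proposition 2. ∎

**Lemma 2** (Refresh). *In long mode, move (b) changes $\Phi$ by at least $-1/M$. It also changes $\Phi$ by at least $\mathbb E[\frac s6H_q^2-4s^2H^2]-1/M$.*

*Proof.* A superscript $\circ$ marks quantities after the refresh. Until Step 3, we condition on $q$.

*Step 1: the refresh is nearly free.* The $p_i^\circ$ are independent with means $p_i$, so $\mathbb ER^\circ=R$ and $\mathbb EQ_i^\circ=Q_i$. Conditioning on the multinomial counts gives, for any $h\in\mathbb R^K$,
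$$\operatorname{Var}\langle p_i^\circ,h\rangle\le(1-\delta^\circ)^2\Big[\frac{\langle\mathbb Eq_i^\circ,h^2\rangle}M+\frac{M\langle q_i,h^2\rangle}{(M+\beta K)^2}\Big]\le\frac2M\langle p_i,h^2\rangle.$$
The random variables $\mathbb E_{p^\circ}r_S$ are orthogonal for distinct $S$. Tensorizing the last bound gives
$$\operatorname{Var}R^\circ\le\sum_{S\ne\emptyset}(2/M)^{|S|}\,\mathbb E_pr_S^2\le\frac1{8M}.$$
Since $(\log)''\ge-4$ on $[1/2,1]$, we obtain $\mathbb E\log R^\circ\ge\log R-1/(4M)$.

The refresh kernel preserves $\rho$, so it does not increase $\mathcal D$. Together with Lemma 1, this proves the first claim.

*Step 2: the gain.* Apply Proposition 2 at $(q^\circ,\delta^\circ)$ with the comparator
$$\tilde q_{iv}=\frac{q^\circ_{iv}(1+sA_{iv}^+)}{1+s\langle q_i^\circ,A_i^+\rangle},$$
where $A$ is computed before the refresh. Then $\tilde p_i\ge p_i^\circ/2$ and
$$\chi^2\le s^2(1-\delta^\circ)\sum_i\operatorname{Var}_{q_i^\circ}(A_i^+)\le s^2\|A^+\|_{p^\circ}^2.$$
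Hence $\mathbb E\chi^2\le s^2H^2$.

Let $Y=\sum_i\langle\tilde p_i-p_i^\circ,Q_i^\circ\rangle$. Because $Q_i^\circ$ is independent of $q_i^\circ$,
$$\mathbb EY=\sum_i\mathbb E\langle\tilde p_i-p_i^\circ,Q_i\rangle\ge\frac s3\sum_i\mathbb E\operatorname{Cov}_{q_i^\circ}(A_i^+,A_i).$$
The covariance equals $\sum_{v<w}q^\circ_{iv}q^\circ_{iw}(A^+_{iv}-A^+_{iw})(A_{iv}-A_{iw})$, and every term is nonnegative. For $v\ne w$, using $M\ge20\beta K$,
$$\mathbb E\,q^\circ_{iv}q^\circ_{iw}\ge\frac{M(M-1)\,q_{iv}q_{iw}}{(M+\beta K)(M+\beta K+1)}\ge\frac12q_{iv}q_{iw}.$$
Since $\langle q_i,A_i\rangle=0$, it follows that $\mathbb EY\ge sH_q^2/6$.

By (4), $|Y|\le\chi/4$. Also $|1/R^\circ-1/R|\le4|R^\circ-R|$. Therefore
$$\mathbb E\frac Y{R^\circ}\ge\frac{\mathbb EY}R-\mathbb E\big[\chi|R^\circ-R|\big]\ge\frac s6H_q^2-\frac{s^2}2H^2-\frac1{16M}.$$

*Step 3: the entropy charge.* Given $q$ and the counts, $q_i^\circ$ is a normalized vector of independent $\mathrm{Gamma}(\beta+N_{iv})$ variables. The comparator scales them by $1+sA_{iv}^+$ before normalizing. Scaling a $\mathrm{Gamma}(k)$ variable by $1+x$, with $x\ge0$, has divergence $k(x-\log(1+x))\le kx^2/2$ from the original.

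Compare with the refresh kernel started from $\rho$. The chain rule gives
$$\mathcal D(\tilde q)\le\mathcal D(q)+\frac{s^2}2\,\mathbb E\sum_{i,v}(\beta+Mq_{iv})(A_{iv}^+)^2\le\mathcal D(q)+\frac32Ms^2\,\mathbb EH^2,$$
because $\beta\le M\delta_*/K\le Mp_{iv}$ and $q_{iv}\le2p_{iv}$. Substituting the three steps into Proposition 2 proves the second claim. ∎

**Lemma 3** (Continuous step). *Let $L=1$, and let $z'$ be the result of (3). Evaluate the new potential at $z'$ using the conditional law of $q$ given $z'$, and average over $z'$. The change in $\Phi$ is at least $\mathbb E\|\nabla_zF\|^2/384-\epsilon^2$.*

*Proof.* A 1-smooth function with values in $[0,1]$ has squared gradient norm at most 2. Hence $\mathbb E\|\nabla_z\ell\|^2\le2\sigma^2+4$, and $\log R$ is 3-smooth in $z$.

Following Shamir (2017), we bound $g$ by concentration on the sphere. The function $\varphi(e)=\ell(T,z+\epsilon e;\xi)-\ell(T,z-\epsilon e;\xi)$ is odd. For $d\ge2$, the spherical Poincaré inequality $\mathbb E\varphi^2\le\mathbb E\|\nabla\varphi\|^2/(d-1)$ gives $\mathbb E\|g\|^2\le4d(\sigma^2+2)$. For $d=1$ the same bound follows by integrating the derivative.

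Given $q$, the mean of $g$ is the average of $\nabla_zF$ over the ball of radius $\epsilon$ around $z$. With $V=\|\nabla_zF\|^2$, we thus have
$$\|\mathbb E[\bar g\mid q]-\nabla_zF\|\le\epsilon,\qquad\mathbb E[\|\bar g\|^2\mid q]\le2V+3\epsilon^2 .$$
Put $\eta=1/48$. Since $\nabla_z\log R=-\nabla_zF/(2R)$, the conditional expected increase of $\log R$ is at least
$$\eta\,(V/4-\epsilon^2/2)-\tfrac32\eta^2(2V+4\epsilon^2).$$

Conditioning on $z'$ increases the average of $\mathcal D$ by the mutual information $I(q;z')$. Comparison with the Gaussian law of $z-\eta\zeta$ gives $I(q;z')\le d\,\mathbb E\|\bar g\|^2/(2\epsilon^2)$. As $M\ge768d/\epsilon^2$,
$$I(q;z')/M\le\eta\,(\mathbb EV+1.5\epsilon^2)/16.$$
The net change is at least $\eta(\mathbb EV/8-\epsilon^2)$. ∎

**Lemma 4** (Few rare tokens). *In long mode, let $N_{\rm low}$ be the number of pairs $(i,v)$ with $q_{iv}<1/(2K)$. Then $\mathbb EN_{\rm low}\le20(\mathcal D(q)+1)/\beta$.*

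*Proof.* Put $t=\beta/4$. For a set $S$ of $j$ tokens at one position,
$$\mathbb E_\rho\prod_{v\in S}(Kq_{iv})^{-t}=K^{-tj}\Big(\frac{\Gamma(\beta-t)}{\Gamma(\beta)}\Big)^j\frac{\Gamma(\beta K)}{\Gamma(\beta K-tj)}\le(4/3)^{tj},$$
where $\Gamma(\cdot)$ is the gamma function. By Markov's inequality, all tokens in $S$ are rare with probability at most $(2/3)^{tj}$.

Let $\lambda=1+(5/4)^t$. Expanding over subsets gives
$$\mathbb E_\rho\lambda^{N_{\rm low}}\le(1+(5/6)^t)^{nK}\le e.$$
Apply the Donsker–Varadhan inequality $\mathbb EW\le\mathcal D(q)+\log\mathbb E_\rho e^W$ to $W=N_{\rm low}\log\lambda$, and use $\log\lambda\ge\beta/20$. ∎

### A.4 PROOF OF THEOREM 1

Rescale so that $L=1$. Let $\mathcal H_t$ consist of the move types before iteration $t$ and of $z^0,\dots,z^t$. It determines $\delta^t$. Define
$$\Phi_t=\mathbb E\log R(p^t,z^t)-\frac1M\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(q^t\mid\mathcal H_t)\,\|\,\rho\big).$$
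Then $\Phi_0\ge-\log2$ and $\Phi_t\le0$. The next move type is independent of $(q^t,\mathcal H_t)$, so Lemmas 1–4 apply conditionally on $\mathcal H_t$.

*Short mode.* We have $H^2\le2H_\theta^2+2n\theta^2$ and $n\theta^2\le\epsilon^2/s^2$. Since $s/12-30s^2>0$, Lemmas 1 and 3 give
$$\Phi_{t+1}-\Phi_t\ge c\,\mathbb E\big[H^2+\|\nabla_zF\|^2\big]-C\epsilon^2,\tag{9}$$
with the right side evaluated at iterate $t$.

*Long mode.* Here $1/M\le\epsilon^2$, so no move lowers the potential by more than $\epsilon^2$. Thus $\Phi_t\ge-3$ for $t\le J$, and the expected divergence in $\Phi_t$ is at most $3M$. Lemma 4 gives $\mathbb EN_{\rm low}\le80M/\beta$.

A rare token has $p_{iv}\le1/K$. Every other token has $p_{iv}\le2q_{iv}$. Hence
$$H^2\le2H_q^2+2H_\theta^2+\frac{2\theta^2N_{\rm low}}K,\qquad\mathbb E\,\frac{2\theta^2N_{\rm low}}K\le\frac{160\beta K}{s^2M}\le\frac{8\epsilon^2}{s^2}.$$
Since $s/12-34s^2>0$, averaging Lemmas 1–3 again gives (9).

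Summing (9) over $t<J$ and using $G=2H$ proves the stationarity bound. Each iteration uses at most $2\max\{M,B\}$ queries in expectation, which gives the query bound. If $z$ is frozen, the same proof applies without Lemma 3, the only place where $M\ge768d/\epsilon^2$ was needed. ∎

## B LOWER BOUND ANALYSIS

### B.1 THE HARD INSTANCE

Set $m=\lfloor n/\Lambda\rfloor$ and $\lambda=200\Lambda$. Let $k$ be the largest integer with $h:=2^{-k-2}\ge10^5\Lambda\gamma$. With suitable constants in Theorem 2, we have $1\le k\le\Lambda$, and both $\Lambda$ and $m/\Lambda^5$ exceed any prescribed constant.

Split $\mathcal V$ into two parts, each of size at least $K/3$. Give a token the sign $\varsigma(v)=\pm1$ according to its part. Choose $k$ disjoint *registers* of $m$ positions each, numbered $0,\dots,k-1$.

A *node* is a binary string $w$ of length $|w|<k$. Each node has an independent uniform *key* $\kappa_w\in\{\pm1\}^m$, indexed by register $|w|$, and an overlap
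$$x_w(T)=\frac1m\sum_{i\in\text{register }|w|}\kappa_{w,i}\,\varsigma(T_i).$$

Given overlaps $x$, descend the binary tree at random. At node $w$, take child 1 with probability
$$g_w=\big(1+e^{-\lambda(x_w-0.65)}\big)^{-1}.$$
For a leaf $b\in\{0,1\}^k$, let $[b]$ be its binary value, with the most significant bit first. Let $w(b)$ be the node at which its last 0 is taken. Its score is $2[b]+(1+x_{w(b)})/2$, with the second term omitted for $b=1^k$.

Let $U(x)\in[0,2^{k+1}]$ be the expected score, and define
$$f(T)=\tfrac34-hU(x(T))\in[\tfrac14,\tfrac34].$$
An example is a hidden table $\xi=(\xi_T)_T$ of independent uniform variables on $[0,1]$, and $\ell=\mathbf 1\{\xi_T\le f(T)\}$. Repeating a pair $(T,\xi)$ gives no new information. We may therefore treat every answer as a fresh Bernoulli$(f(T))$ variable.

Call the keys *separated* if $\langle\kappa_w,\kappa_{w'}\rangle\le m/10$ for all distinct nodes of equal depth. By Hoeffding's inequality, this fails with probability at most $4^ke^{-m/200}$. For separated keys, such pairs of nodes satisfy $x_w+x_{w'}\le1.1$.

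### B.2 AUXILIARY LEMMAS

**Lemma 5** (No early stationary point). *Suppose the keys are separated, the floor is at most $1/10$, and $\mathrm{Gap}\le\gamma$. Then $\mathbb E_p\,x_w\ge0.65$ for $w=1^{k-1}$.*

*Proof.* Let $P_w$ be the probability of reaching $w$, and let $U_w$ be the expected score given that $w$ is reached. Then $\partial U/\partial x_w=D_w+E_w$, where
$$D_w=\lambda P_wg_w(1-g_w)(U_{w1}-U_{w0}),\qquad E_w=\tfrac12\Pr(w(b)=w).$$
Every score below $w1$ exceeds every score below $w0$ by at least 1.

*Step 1: reduction to mean overlaps.* Expand $D_w$ over pairs of leaves below $w1$ and $w0$. Each term is $\lambda$ times a product of at most $2k$ factors $g$ or $1-g$ and one score difference. The logarithm of each such factor is $\lambda$-Lipschitz in the sup norm of $x$, and that of the score difference is 1-Lipschitz. The term $E_w$ is half a product of $k$ factors $g$ or $1-g$. So $\log(D_w+E_w)$ is $3\lambda k$-Lipschitz.

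Put $\bar x=\mathbb E_p\,x(T)$ and $Z=\|x(T)-\bar x\|_\infty+2/m$. The sub-Gaussian maximal inequality and the bounded differences inequality give, for $t=3\lambda k$,
$$\mathbb Ee^{tZ}\le\exp\Big(\frac{2t}m+t\sqrt{\frac{2(k+1)}m}+\frac{t^2}{2m}\Big)\le2 .$$
By Jensen's inequality, also $\mathbb Ee^{-tZ}\ge1/2$.

From now on evaluate all tree quantities at $\bar x$, and write $c_w=D_w+E_w$. For a position $i$ in register $j$, integrating $U$ along the sign at $i$ gives
$$a_{iv}=\frac hm\big(\varsigma(v)-\langle q_i,\varsigma\rangle\big)\sum_{|w'|=j}\kappa_{w',i}\,c_{w',i}.$$
Here $c_{w',i}$ is the mean of $\partial U/\partial x_{w'}$ when that sign is uniform on $[-1,1]$ and the other tokens follow $p$. By the moment bounds, $c_{w',i}\in[c_{w'}/2,2c_{w'}]$.

Fix a node $w$ with $\bar x_w\le0.7$. Its mean overlap under $q$ is at most $\bar x_w+2\delta\le0.9$. At each position $i$ of its register, choose a token of sign $\kappa_{w,i}$, and add the advantages. The sum is at most $\gamma$. It is at least $h(c_w/20-4\sum'c_{w'})$, where $\sum'$ runs over the other nodes of depth $|w|$. With $\tau=10^{-5}/k\ge\gamma/h$, we obtain
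$$\bar x_w\le0.7\quad\Longrightarrow\quad c_w\le20\tau+80\sum\nolimits'c_{w'}.\tag{10}$$

*Step 2: the descent is almost deterministic.* Let $w_0,\dots,w_{k-1}$ be the path that always takes the likelier child, with ties going to 1. Let $b^*$ be its leaf, and put $S=\sum_jD_{w_j}$. The descent first leaves this path at $w_j$ with probability
$$P_{w_j}\min\{g_{w_j},1-g_{w_j}\}\le2D_{w_j}/\lambda.$$
So it leaves the path with probability at most $2S/\lambda$. In particular, the $E_w$ of the off-path nodes sum to at most $S/\lambda$.

At any depth, the $D_w$ of the nodes with $|\bar x_w-0.65|\ge0.05$ sum to at most $\lambda2^{k+1}e^{-\lambda/20}\le\tau$. If $w_j$ is such a node, then $D_{w_j}\le\tau$. Otherwise $\bar x_{w_j}\in(0.6,0.7)$, and by separation every other node of that depth has mean overlap below $0.5$. In both cases, using (10) in the second,
$$D_{w_j}\le100\tau+80S/\lambda.$$
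Summing over $j$ and using $\lambda\ge200k$ gives $S\le200k\tau=0.002$.

*Step 3: the path takes no 0.* Suppose $b^*\ne1^k$, and let $w=w(b^*)$. Then $\bar x_w\le0.65$ and $c_w\ge E_w\ge1/2-S/\lambda$.

We claim that $\sum'D_{w'}\le2S$. Group the nodes $w'$ by the node $w_l$ at which they leave the path, and let $o$ be the off-path child of $w_l$. Choose a number $t_0$ separating the scores below $w_l0$ from those below $w_l1$. All scores below $o$ lie on one side of $t_0$. Hence, for $w'$ equal to or below $o$,
$$g_{w'}(1-g_{w'})(U_{w'1}-U_{w'0})\le|U_{w'}-t_0|.$$
The group therefore contributes at most
$$\lambda P_o|U_o-t_0|\le\lambda P_o(U_{w_l1}-U_{w_l0})\le2D_{w_l}.$$
This proves the claim. Now (10) gives $1/2\le20\tau+160S+81S/\lambda<0.33$, a contradiction. So $b^*=1^k$, which implies the lemma. ∎

Say that a query $T$ *hits* a key if its overlap with that key exceeds $0.6$. A query that is independent of a key hits it with probability at most $e^{-0.18m}$.

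**Lemma 6** (Cost of one key). *Let $\kappa$ be a uniform key with overlap $x_\kappa$. Suppose answers are Bernoulli with mean $\varphi(T)-\frac h2P(T)x_\kappa(T)\in[\frac14,\frac34]$, where $\varphi$ and $P\in[0,1]$ are fixed functions. Put $N_0=\lfloor10^{-8}m^2/h^2\rfloor$. Then any algorithm hits $\kappa$ within its first $N_0+1$ queries with probability at most $1/100$.*

*Proof.* Fix the algorithm's random seed. For $\vartheta\in\mathbb R^m$, let $\mathbb P_\vartheta$ be the law of the first $N_0$ answers when $\kappa$ is replaced by $\vartheta$ and the means are clipped to $[\frac14,\frac34]$. Let $\nu$ be uniform on $\{\pm100\}^m$, and put $\bar{\mathbb P}=\mathbb E_\nu\mathbb P_\vartheta$. Let $\nu_\kappa$ be the product law on $\{\pm100\}^m$ with mean $\kappa$.

We have $\mathrm{KL}(\nu_\kappa\|\nu)\le10^{-4}m$. For every fixed $T$, we also have $\mathbb E_{\nu_\kappa}(x_\vartheta(T)-x_\kappa(T))^2\le10^4/m$. The divergence between Bernoulli laws with means in $[\frac14,\frac34]$ is at most $16/3$ times the squared difference of the means. Data processing and the chain rule give
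$$\mathrm{KL}(\mathbb P_\kappa\|\bar{\mathbb P})\le\mathrm{KL}(\nu_\kappa\|\nu)+\mathbb E_{\nu_\kappa}\mathrm{KL}(\mathbb P_\kappa\|\mathbb P_\vartheta)\le10^{-4}m+\frac43N_0h^2\frac{10^4}m\le3\cdot10^{-4}m .$$
The second inequality uses that the queries under $\mathbb P_\kappa$ do not depend on $\vartheta$.

If the answers follow $\bar{\mathbb P}$ independently of $\kappa$, a hit has probability at most $(N_0+1)e^{-0.18m}\le e^{-m/10}$. For any event $\mathcal E$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))-\log2.$$
Apply this to the joint laws of the key and the answers. The true hit probability is at most $0.003+7/m\le1/100$. ∎

### B.3 PROOF OF THEOREM 2

Let $W=2^k-1$, and give node $w$ the rank $[w01\cdots1]\in\{0,\dots,W-1\}$. Let $f_j$ be $f$ with $g_w$ set to zero at all nodes of rank at least $j$. In particular $f_W=f$.

A leaf whose last 1 is taken at $w$ has value $\operatorname{rank}(w)+1$, and $w(b)$ has rank $[b]$. So the descent defining $f_j$ reaches only leaves with $[b]\le j$. For $j<W$, it follows that $f_j$ has the form in Lemma 6 with respect to key $j$, where $\varphi$ and $P$ are determined by the keys of smaller rank. If $T$ hits no key of rank at least $j$, coupling the two descents gives
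$$|f(T)-f_j(T)|\le ke^{-\lambda/20}.\tag{11}$$

Let the algorithm make $N\le cn^2/(\Lambda^5\gamma^3)$ queries, and append one query drawn from its output policy. Since $W\ge1/(8h)$ and $h<2\cdot10^5\Lambda\gamma$, a small enough $c$ ensures
$$N+1\le WN_0/2,\qquad N+1\le8^\Lambda .$$

Consider an ideal experiment with a counter $j$ that starts at 0. On each query, first increase $j$ by one if $j<W$ and the query hits key $j$. Then answer according to $f_j$.

Given the past and the keys of rank at most the counter, the keys of larger rank remain independent and uniform. So each query hits one of them with probability at most $2^ke^{-0.18m}$. If it does not, (11) applies to its answer. We can therefore couple the real and ideal experiments so that they agree, and no key above the counter is ever hit, except with probability
$$(N+1)\big(2^ke^{-0.18m}+ke^{-\lambda/20}\big)\le1/100 .$$

Call stage $j$ *short* if the counter reaches $j$ and leaves it after at most $N_0$ answers from $f_j$. When the counter reaches $j$, key $j$ is uniform given the past and the earlier keys. By Lemma 6, each stage is short with probability at most $1/100$. If the counter reaches $W$ within $N+1$ queries, at least $W/2$ stages are short. By Markov's inequality, this has probability at most $1/50$.

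Hence, in the real experiment, the appended query hits the key of $1^{k-1}$, which has rank $W-1$, with probability at most $3/100$.

On the other hand, suppose the keys are separated and the output has $\mathrm{Gap}\le\gamma$. By Lemma 5 and Hoeffding's inequality, the appended query then hits this key except with probability $e^{-m/800}$. Therefore
$$\Pr(\mathrm{Gap}\le\gamma)\le3/100+e^{-m/800}+4^ke^{-m/200}\le1/10 .$$
This holds on average over the keys, so it holds for some fixed choice of them. ∎

### B.4 PROOF OF COROLLARY 1

The upper bound for $G$ is Theorem 1. For $\mathrm{Gap}$, run short mode with $\epsilon=c\gamma\sqrt{\delta_*/(nK)}$ and apply Proposition 1. This uses $\mathcal O(K^{5/2}\delta_*^{-3/2}n^2/\gamma^3)$ queries.

For the lower bounds, stop an algorithm after four times its worst-case expected number of queries. By Markov's inequality, with probability at least $1/2$ it has finished and its output satisfies $\mathrm{Gap}\le4\gamma$, respectively $G\le2\epsilon$. The claim for $\mathrm{Gap}$ now follows from Theorem 2.

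For $G$, place the hard instance on the first
$$n'=\min\Big\{n,\Big\lfloor\frac{c\,\delta_*}{\epsilon^2\log^2(1/\epsilon)}\Big\rfloor\Big\}$$
positions, and let the loss ignore the others. The advantages are constant on each part of the vocabulary, and each part has probability at least $\delta_*/3$. Hence $G\le2\epsilon$ implies
$$\mathrm{Gap}\le\gamma:=2\epsilon\sqrt{3n'/\delta_*}.$$
For small $\epsilon$, the pair $(n',\gamma)$ satisfies the hypotheses of Theorem 2 with $\Lambda=\Theta(\log(1/\epsilon))$. The number of queries is therefore at least
$$\frac{c\,n'^2}{\Lambda^5\gamma^3}\ \ge\ \frac{c'\,\delta_*^{3/2}\min\{\sqrt n,\sqrt{\delta_*}/\epsilon\}}{\epsilon^3\log^6(1/\epsilon)}$$
for an absolute constant $c'>0$. ∎
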